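\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}

\title{A Short Coupling Proof for Fraction-Accurate Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The confidence bound of Blake, Castiglione, Srinivasa and Brubaker for the fraction of categories on which a classifier is accurate is revisited. A short proof is given, which consists of one coupling and one count and uses no lemmas. The two binomial tails in the bound appear as exact probabilities, so neither has to be reached through a worst-case comparison. The proof also gives a slightly stronger bound, and it avoids a step of the original argument that is incomplete as written.
\end{abstract}

\section{Introduction}

A classifier with $K$ binary labels has $2^K$ categories, usually too many to test one at a time. Blake \emph{et al.}~\cite{blake} therefore test a random sample of categories, each on a few random instances. From the results they report a lower bound on the fraction of all categories that are classified well. Their Theorem~1 bounds the probability that this report is correct.

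The report can be too high for two reasons: the sample may contain too many accurate categories, or too many inaccurate categories may pass the test by chance. The first is described by a binomial tail. Most of the proof in~\cite{blake} is spent on the second, where the accuracies are unknown and unequal, and the number of inaccurate categories drawn is random.

We deal with the unknown accuracies by defining ``by chance'' in a way that does not refer to the category. We deal with the random number by counting failed tests instead of passed ones. An upper bound on passes has to account for every trial, but a lower bound on failures can be read from any subset of the trials, and so we may choose a subset of fixed size.

\section{Prior Work}

The estimator and the bound are due to~\cite{blake}, which contains the only earlier proof of the bound that we know of. We keep its division of the tolerance $\epsilon_2$ into two halves, since this is built into the statement. Generating coins of different biases from the same uniform variables is the standard monotone coupling; see~\cite{lindvall} or~\cite[Chapter~4]{roch}. Our contribution is the way this coupling is combined with the count of failures.

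The same quantity has been estimated by other methods. Lee and Valiant~\cite{lee} give adaptive algorithms for coins whose biases are separated from the threshold. Brennan \emph{et al.}~\cite{brennan} obtain a conservative estimate from a confidence band around the empirical distribution function. Lin \emph{et al.}~\cite{lin} determine minimax rates and calibrate confidence intervals using least favourable mixtures. We do not use any of these results.

\section{Problem Setup}

Fix a classifier and a finite set $C$ of categories, each with a distribution of instances. Let $p_c$ be the probability that a random instance of category $c$ is classified correctly. Fix positive integers $N$ and $M$, and numbers $\alpha\in[0,1]$, $\epsilon_1\ge0$ and $\epsilon_2>0$. The first two definitions follow~\cite{blake}.

\begin{defn}
The \emph{accurate fraction} is $\theta=|\{c\in C: p_c\ge\alpha\}|/|C|$.
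\end{defn}

\begin{defn}
The \emph{$(\alpha,N,M,\epsilon_1,\epsilon_2)$ fraction-accurate estimator} runs $N$ independent trials. Trial $i$ draws a category $C_i$ uniformly from $C$ and then draws $M$ independent instances of it. The trial \emph{passes} if at least $(\alpha+\epsilon_1)M$ of them are classified correctly, and otherwise it \emph{fails}. With $\hat q$ the fraction of trials that pass, the estimator reports that $\theta\ge\hat q-\epsilon_2$. Its \emph{confidence} is the probability that the report is true.
\end{defn}

\begin{defn}
Trial $i$ is \emph{good} if $p_{C_i}\ge\alpha$, and \emph{bad} otherwise.
\end{defn}

Thus the trials are good independently, each with probability $\theta$. We write
\[
c_{p,n}(x)=\sum_{i=x}^{n}\binom{n}{i}p^i(1-p)^{n-i}
\]
for the binomial tail, an empty sum being $0$. The quantities in the bound are, for $0\le t\le1$,
\begin{align*}
r&=c_{\alpha,M}\bigl(\lceil(\alpha+\epsilon_1)M\rceil\bigr), &
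n(t)&=N-\lfloor(t+\epsilon_2/2)N\rfloor,\\
a(t)&=c_{t,N}\bigl(\lceil(t+\epsilon_2/2)N\rceil\bigr), &
b(t)&=c_{r,n(t)}\bigl(\lceil\epsilon_2N/2\rceil\bigr).
\end{align*}

\section{Evaluating the Confidence}\label{sec:proof}

\begin{theorem}\label{thm:main}
For every classifier, the $(\alpha,N,M,\epsilon_1,\epsilon_2)$ fraction-accurate estimator satisfies
\[
\mathrm{confidence}\;\ge\;\bigl(1-a(\theta)\bigr)\bigl(1-b(\theta)\bigr)\;\ge\;\inf_{0<t<1}\bigl(1-b(t)-a(t)\bigr).
\]
\end{theorem}

The inequality between the outer terms is Theorem~1 of~\cite{blake}. We have balanced the misprinted brackets in $n(t)$, and we write $\inf$ for $\min$ so as not to presume that it is attained.

\medskip
\noindent\textbf{Proof:}
Take independent uniform variables $U_{ij}$ on $[0,1]$, independent of the categories drawn. Count instance $j$ of trial $i$ as correctly classified when $U_{ij}\le p_{C_i}$; this gives the outcomes their proper joint distribution. Call trial $i$ \emph{lucky} if at least $(\alpha+\epsilon_1)M$ of $U_{i1},\dots,U_{iM}$ are at most $\alpha$. Each trial is lucky with probability $r$, independently of the other trials and of all the categories. A bad trial has $p_{C_i}<\alpha$, so it fails unless it is lucky.

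Let $n=n(\theta)$, so that $n\ge(1-\theta-\epsilon_2/2)N$. We may assume $n>0$, as otherwise $\theta+\epsilon_2>1$ and the report is always true. With probability $1-a(\theta)$, fewer than $(\theta+\epsilon_2/2)N$ trials are good, and then at least $n$ are bad. Fix any such draw of categories and mark the first $n$ bad trials. With conditional probability $1-b(\theta)$, fewer than $\epsilon_2N/2$ of the marked trials are lucky. In that case the number of failures is
\[
(1-\hat q)N\;>\;n-\epsilon_2N/2\;\ge\;(1-\theta-\epsilon_2)N,
\]
so the report is true. This proves the first inequality.

For $0<\theta<1$, the second follows from $(1-a)(1-b)\ge1-b-a$. It also holds at the endpoints, since $a(0)=a(1)=b(1)=0$ and $b(0)=b(t)$ for all small $t>0$.\hfill$\square$

\section{Comparison to the Original Proof}

The proof in~\cite{blake} covers the error event by two events and applies a union bound. For the second event, an exchange argument raises the unknown accuracies to $\alpha$ one at a time, and the resulting probability is then compared with a binomial sum. In Section~\ref{sec:proof} there is no union bound, no exchange argument and no comparison of binomial tails. The number of good trials and the number of lucky marked trials are exactly binomial, with the parameters that appear in the statement.

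Marking exactly $n$ trials also closes a gap. In~\cite{blake}, $b(\theta)$ is used to bound the probability that $\lceil\epsilon_2N/2\rceil$ of the bad trials pass, where there are \emph{at least} $n$ bad trials. But extra bad trials make this event more likely, and its probability can exceed $b(\theta)$. For example, take $N=2$, $M=1$, $\alpha=0.1$, $\epsilon_1=\epsilon_2=1/2$ and $\theta=1/4$, and let every inaccurate category have accuracy $0.099$. Then $n=1$ and $b(\theta)=0.1$. The probability that fewer than $(\theta+\epsilon_2/2)N=1$ trials are good and at least one bad trial passes is
\[
(3/4)^2\,(1-0.901^2)>0.105.
\]
The theorem holds all the same, because an extra bad trial takes the place of a good one. Our count includes this fact automatically, as it allows every unmarked trial to pass.

\section{Conclusion}

We have proved the confidence bound of~\cite{blake} in full by counting the failures among a fixed number of bad trials. The argument gives the product $(1-a)(1-b)$ in place of $1-b-a$. The appendix, which is not needed for Theorem~\ref{thm:main}, uses the same coupling to write the exact worst-case confidence in terms of at most $N$ binomial tails. That formula can replace the approximate numerical sweep over $\theta$ in~\cite{blake}.

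\begin{thebibliography}{9}

\bibitem{blake}
C.~G. Blake, G.~Castiglione, C.~Srinivasa and M.~Brubaker.
Parity partition coding for sharp multi-label classification.
arXiv:1908.09651, 2019.

\bibitem{lindvall}
T.~Lindvall.
\emph{Lectures on the Coupling Method}.
Wiley, 1992.

\bibitem{roch}
S.~Roch.
\emph{Modern Discrete Probability: An Essential Toolkit}.
Cambridge University Press, 2024.

\bibitem{lee}
J.~C.~H. Lee and P.~Valiant.
Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins.
arXiv:1904.09228, 2019.

\bibitem{brennan}
J.~Brennan, R.~K. Vinayak and K.~Jamieson.
Estimating the number and effect sizes of non-null hypotheses.
In \emph{ICML}, 2020. arXiv:2002.07297.

\bibitem{lin}
W.~Lin, R.~He, P.~Liang and J.~Chen.
Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.
arXiv:2612.48663, 2026.

\bibitem{rogan}
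W.~J. Rogan and B.~Gladen.
Estimating prevalence from the results of a screening test.
\emph{American Journal of Epidemiology}, 107(1):71--76, 1978.

\end{thebibliography}

\section{Appendix: Exact Worst-Case Confidence}

A trial is good or lucky with probability $r+(1-r)\theta$. This is the familiar apparent prevalence for a screening test with false-positive rate $r$ and no false negatives~\cite{rogan}. The extreme case below is a least favourable mixture, a device also used in~\cite{lin}.

\begin{theorem}
Suppose $\alpha>0$, $\alpha+\epsilon_1\le1$ and $\epsilon_2<1$, and put $s_k=r+(1-r)(k/N-\epsilon_2)$. The infimum of the confidence over all finite sets $C$ and all accuracies $(p_c)_{c\in C}$ is
\[
1-\max_{k\in\mathbb Z,\ \epsilon_2N<k\le N}c_{s_k,N}(k).
\]
\end{theorem}

\noindent\textbf{Proof:}
The report is false exactly when at least $k=\lfloor(\theta+\epsilon_2)N\rfloor+1$ trials pass. This is impossible if $k>N$. Otherwise $\epsilon_2N<k\le N$ and $\theta<k/N-\epsilon_2$. A trial that passes is good or lucky, so the trials pass independently with a common probability at most $r+(1-r)\theta\le s_k$. Binomial tails are nondecreasing in the bias, again by the monotone coupling. Hence the error probability is at most $c_{s_k,N}(k)$.

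Conversely, fix an integer $k$ with $\epsilon_2N<k\le N$ and a rational $\theta$ with $0<\theta<k/N-\epsilon_2$. Give accuracy $1$ to a fraction $\theta$ of the categories and accuracy $p<\alpha$ to the rest. The report is false whenever at least $k$ trials pass, and each trial passes with probability
\[
\theta+(1-\theta)\,c_{p,M}\bigl(\lceil(\alpha+\epsilon_1)M\rceil\bigr).
\]
This tends to $s_k$ as $p\uparrow\alpha$ and $\theta\uparrow k/N-\epsilon_2$. By continuity, the supremum of the error probability is at least $c_{s_k,N}(k)$.\hfill$\square$

\end{document}
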